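# Sharp Cumulative Regret in Univariate Global Optimization under Asymmetric Regularity of the Extrema

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noiseless global optimization on $[0,1]$ when the objective satisfies $|f(x)-f(x_E)|\le d(x-x_E)$ at its local extrema $x_E$, and the convex modulus $d$ differs on the two sides of the origin. Let $K=d(-1)\le d(1)$. We show that the minimax cumulative regret is $(1+o(1))KN$ as $N\to\infty$, where $N$ counts the iterations of $\delta\mapsto\delta\,d(-\delta)/K$ down to an explicit scale. For a modulus equal to $K|u|^p$ on the left and $\Lambda u^p$ on the right, this gives
$$(1+o(1))\,K\,\frac{\log\log\min(T,\Lambda/K)}{\log(p+1)} .$$
The upper bound is attained by a horizon-free variant of binary sampling, and the lower bound holds for all randomized algorithms. The analysis also gives the leading constants for one-sided Lipschitz functions and for pricing against an arbitrary deterministic demand curve. Finally, fixing the split points in advance, as binary sampling does, can raise the optimal regret from $\log\log T$ to $\Theta(\log T/\log\log T)$.

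## I. Introduction

### A. Motivation

The binary sampling method of Gokcesu and Gokcesu [1] minimizes a univariate function by repeatedly bisecting the most promising interval. Its regularity assumption constrains the objective only relative to its local extrema, through a convex function $d(x-x_E)$. The argument of $d$ is signed, so the assumption allows the two sides of an extremum to behave differently. The analysis in [1], however, treats $d$ as even.

Unequal sides are common. A loss may improve gently as a price or a step size grows, and then deteriorate abruptly. We therefore ask: *which side of the modulus determines the cumulative regret, and can bisection attain it?*

We find that the gentler side sets the scale of the regret, while the steeper side contributes at most a doubly logarithmic factor, which we compute. Neither bisection nor any other predetermined splitting attains this factor.

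### B. Related Works

Lower-bounding methods originate with Piyavskii [2] and Shubert [3], and optimistic search on a fixed tree of cells is analyzed by Munos [4]. For general convex regularity of the extrema, [1] and [5] give regret bounds that are logarithmic in $T$. The modulus in [5] is explicitly a function of $|x-x_E|$. Ozaki and Liu [6] recently showed that the Piyavskii–Shubert algorithm has regret at most $2L$ on $L$-Lipschitz functions. Like them, we add up the regret in spatial order. Their argument needs Lipschitz continuity between all queries, which our functions lack.

Kleinberg and Leighton [7] proved that the regret of pricing for a buyer with a fixed value is $\Theta(\log\log T)$. The idea of approaching a cliff in small steps, and of forcing one overshoot per phase in the lower bound, is theirs. Cesa-Bianchi, Cesari and Perchet [8] combine this search with an optimistic choice among finitely many cliffs.

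The closest result is that of Dütting, Guruganesh, Schneider and Wang [9], who obtain $O(\log\log T)$ regret for all one-sided Lipschitz functions, with an application to pricing. Thus the *order* of the bounds in Section V-C is due to [7], [9]. To our knowledge, the leading constants there are new, as are the characterization for general moduli, the instance-dependent bound and the separation from predetermined splitting.

### C. Contributions and Organization

1. In Section II, we define the function class and the depth $N$ of a modulus.
2. In Section III, we give a method that samples only dyadic points but takes shorter steps in steeply rising intervals.
3. In Section IV, we bound its regret by $K(N+140)$ and show that the leading term is optimal for every convex modulus.
4. In Section V, we treat symmetric, polynomial, one-sided and Hölder regularities, and determine the cost of predetermined splitting. We also show that the constant bound in [1, Theorem 3] fails on the class for which it is stated, and repair it.

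## II. Problem Definition

In round $t$, an algorithm selects $x_t\in[0,1]$ and observes $f(x_t)$. For $T\ge2$, its cumulative regret is
$$R_T=\sum_{t=1}^T\big(f(x_t)-\min f\big).$$
The minimax regret $R_T^*$ of a class is the infimum of $\sup_f\mathbb E R_T$ over randomized algorithms that know $T$ and the class. Logarithms are in base 2, and $y_+=\max(y,0)$.

**Definition 1.** A *modulus* is a function $d:[-1,1]\to[0,\infty]$ that vanishes exactly at $0$, is nondecreasing on $[0,1]$, and has a finite, continuous, convex left half $\omega(u)=d(-u)$. We call it *convex* if its right half is also finite, continuous and convex, or equals $\infty$ on $(0,1]$. The class $\mathcal F(d)$ consists of the continuous $f:[0,1]\to\mathbb R$ with
$$|f(x)-f(x_E)|\le d(x-x_E)$$
for every $x$ and every local extremum $x_E$. Non-strict extrema and extrema at $0$ or $1$ are included.

Reflection interchanges the two halves of a finite convex modulus, so we place the smaller of $d(-1),d(1)$ on the left. We divide $f$ and $d$ by $K=d(-1)$ and **assume $\omega(1)=1$ from now on**. Regret bounds in the original units are obtained by multiplying by $K$. By convexity, $\omega$ is strictly increasing and
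$$\omega(\lambda u)\le\lambda\,\omega(u),\qquad \omega(u)\le u\qquad(\lambda,u\in[0,1]).\tag{1}$$

**Definition 2.** Let $\delta_0=1/2$ and $\delta_{k+1}=\delta_k\,\omega(\delta_k)$. The *depth* of a convex modulus at horizon $T$ is
$$N=\min\{k\ge0:\ \omega(\delta_k)\le1/T\ \text{ or }\ d(\delta_k)\le1\}.$$

By (1), $\delta_k\le2^{-2^k}$. To interpret the recursion, suppose that a minimum followed by a cliff of height one lies in an interval of length $\delta$. A query on the left of the cliff costs about $\omega(\delta)$ at most, so $1/\omega(\delta)$ such queries cost no more than one overshoot. Together, they shrink the interval to length $\delta\omega(\delta)$. A general objective may have many cliffs at many scales, and the next lemma limits their total height.

**Lemma 1.** *Let $f\in\mathcal F(d)$ and $c\in(0,\infty]$. The total variation of $\varphi=\min(f-\min f,c)$ is at most $\sup_{0<\ell\le1}\min(c,\omega(\ell))/\ell$. In particular, $f$ has total variation at most $1$.*

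*Proof.* Take $y_0<\dots<y_n$. By deleting points, without changing $\sum_i|\varphi(y_i)-\varphi(y_{i-1})|$, we may assume that the increments are nonzero and alternate in sign.

For $i=1,\dots,n$ in turn, replace $y_i$ by a maximizer of $f$ on $[y_{i-1},y_{i+1}]$ if the $i$th increment is positive, and by a minimizer otherwise. Here $y_{n+1}=1$. The new point is interior to this interval for $i<n$, and differs from $y_{n-1}$ for $i=n$. Hence it is a local extremum. The order and the signs are preserved, and no increment of $\varphi$ shrinks in absolute value.

Now $|\varphi(y_i)-\varphi(y_{i-1})|\le\min(c,\omega(y_i-y_{i-1}))$, and the lengths $y_i-y_{i-1}$ sum to at most $1$. The last claim follows from (1). ∎

Our upper bounds need less than Definition 1.

**Definition 3.** A function $f$, not necessarily continuous, is *admissible* if it has finite total variation $V$ and a minimizer $x_*$ with $f(x)-f(x_*)\le\min(1,d(x-x_*))$ for all $x$. We write $V^+$ for its positive variation.

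Every $f\in\mathcal F(d)$ is admissible with $V\le1$. In proofs of upper bounds we set $f(x_*)=0$, since the algorithm is unaffected by additive constants.

## III. The Cautious Binary Sampling Method

### A. Algorithmic Framework

A *gap* is an interval $[a,b]$ between adjacent queried points. We write $h=b-a$ for its length and $\Delta=f(b)-f(a)$ for its increment. Each gap has a candidate point and a score, defined below.

1. Query $0$ and $1$.
2. In round $t\ge3$, let $\mu_t$ be the least value observed and $\beta_t$ the least score of a gap.
3. If $\beta_t\ge\mu_t-t^{-2}$, *repeat* a query with value $\mu_t$.
4. Otherwise, query the candidate of a gap with score $\beta_t$. This *splits* the gap into a left child and a right child.

### B. Determination of the Candidate Point

Define the slope thresholds $Q_k=2^{2k+5}/\delta_k$, so that
$$Q_0=64,\qquad Q_k/Q_{k+1}=\omega(\delta_k)/4.\tag{2}$$

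**Definition 4.** A gap is *flat* if $\Delta\le Q_0h$. It has *level* $k\ge0$ if $Q_kh<\Delta\le Q_{k+1}h$. Put
$$\sigma=\frac h2\quad\text{for a flat gap},\qquad \sigma=\frac{\Delta}{2^{k+1}Q_{k+1}}\quad\text{at level }k.$$
The candidate is $x=a+s$, where $s$ is the largest integer power of two not exceeding $\sigma$.

Thus $\sigma/2<s\le\sigma\le h/2$, and every query is a dyadic rational.

### C. Determination of the Score

The score of $[a,b]$ is
$$\max\big(f(a)-\omega(h),\ f(b)-d(h)\big).$$

**Lemma 2.** *Let $f$ be admissible. For any rule that selects interior candidates, the repeated queries incur total regret at most $1/2$, and every gap split by round $T$ satisfies*
$$f(a)\le\omega(h),\qquad f(b)\le d(h),\qquad \omega(h)>T^{-2}.\tag{3}$$

*Proof.* Either $x_*$ has been queried, or it lies in a gap, whose score is then at most $0$. Hence $\min(\mu_t,\beta_t)\le0$. A repetition in round $t$ therefore costs at most $t^{-2}$, and $\sum_{t\ge3}t^{-2}<1/2$.

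At a split we have $\beta_t<\mu_t$, so $\beta_t\le0$. This gives the first two inequalities. The third follows from $f(a)-\omega(h)\le\beta_t<\mu_t-t^{-2}\le f(a)-t^{-2}$. ∎

**Lemma 3.** *If $d$ is convex and $f$ is admissible, every gap split by round $T$ is flat or has level at most $N$.*

*Proof.* At level $k$ we have $0<\Delta\le1$ and $h<\Delta/Q_k\le\Delta\delta_k/2$. By (3), $\omega(\delta_k)>T^{-2}$. By (3) and convexity, $\Delta\le d(h)\le(\Delta/2)\,d(\delta_k)$, so $d(\delta_k)>1$.

If $d(\delta_N)\le1$, it follows that $k<N$. Otherwise $\omega(\delta_N)\le1/T$. Then (1) gives $\omega(\delta_{N+1})\le\omega(\delta_N)^2\le T^{-2}$, so $k\le N$. ∎

**Remark 1.** The method does not use $T$ and solves no auxiliary optimization problem. As in [1], the candidate and the score depend only on the endpoints of a gap and their values.

## IV. General Cumulative Regret Analysis

### A. Upper Bound

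Call a gap *final* if it is present after round $T$. Every queried point except $1$ is the left endpoint of exactly one final gap. To a split of $[a,b]$ at $x$, assign the charge
$$\chi=f(a)\,\mathbf 1\{[a,x]\text{ is final}\}+f(x)\,\mathbf 1\{[x,b]\text{ is final}\}.$$
If no split occurs, then $R_T\le5/2$, which is less than each upper bound below. Otherwise, Lemma 2 and $f(1)\le1$ give
$$R_T\le\tfrac32+\sum_{\text{splits}}\chi.\tag{4}$$

We pay for the charges by tracking the observed ascent in excess of a slope $Q\ge0$. For a split at $x=a+s$, let $\Delta_l=f(x)-f(a)$ and $\Delta_r=f(b)-f(x)$, and define
$$J_Q=(\Delta_l-Qs)_++(\Delta_r-Q(h-s))_+-(\Delta-Qh)_+.$$
Also define, with the supremum over all partitions of $[0,1]$,
$$E_f(Q)=\sup\sum_i\big(f(y_i)-f(y_{i-1})-Q(y_i-y_{i-1})\big)_+\ \le\ V^+.$$

**Lemma 4.** *For any function $f$ and any finite sequence of splits starting from $[0,1]$, each $J_Q$ is nonnegative and their sum is at most $E_f(Q)$.*

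*Proof.* The map $y\mapsto y_+$ is subadditive, so $J_Q\ge0$. The sum telescopes to the sum of $(\Delta-Qh)_+$ over the final gaps, minus the nonnegative term of $[0,1]$. ∎

**Lemma 5.** *Let $d$ be any modulus and $f$ admissible. Let $P_k$ and $P_k'$ be the sums of $J_{Q_{k+1}}$ and $J_{Q_k}$, respectively, over the splits of level $k$. Then*
$$R_T\le134+V+\sum_{k\ge0}\big[(1+2^{-k})P_k+2^{-k}P_k'\big].$$

*Proof.* We bound each charge, using $f(a)\le\omega(h)\le h\le2(b-x)$.

*Case 1: the right child is final.* Here
$$\chi\le2f(a)+\Delta_l\le4(b-x)+\Delta_l.$$
If the gap is flat, then $\Delta_l=\Delta-\Delta_r\le128(b-x)+|\Delta_r|$.

If it has level $k$, then $(\Delta-Q_{k+1}h)_+=0$, and hence
$$J_{Q_{k+1}}\ge\Delta_l-Q_{k+1}s\ge\Delta_l-2^{-k-1}(\Delta_l+\Delta_r).$$
Rearranging and using $2^{k+1}-1\ge2^k$, we obtain
$$\Delta_l\le(1+2^{-k})J_{Q_{k+1}}+|\Delta_r|.$$

*Case 2: the right child is split later.* The charge vanishes unless the left child is final, in which case $\chi=f(a)$. If the gap is flat, then $\chi\le h\le4s$.

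Suppose it has level $k$. Applying (3) to the right child gives $\Delta_l\le f(x)\le\omega(h)$. Since $\Delta>Q_kh$,
$$J_{Q_k}\ge\Delta_r-Q_k(h-s)-(\Delta-Q_kh)=Q_ks-\Delta_l\ge Q_ks-\omega(h).$$
We have $h<2^{-2k-5}\Delta\,\delta_k$ and $\Delta\le1$, so (1) yields $\omega(h)\le2^{-2k-5}\Delta\,\omega(\delta_k)$. On the other hand, (2) and $s>\sigma/2$ yield
$$Q_ks\ge2^{-k-4}\Delta\,\omega(\delta_k)\ge2^{k+1}\omega(h).$$
Therefore $J_{Q_k}\ge2^k\omega(h)$, and $\chi\le2^{-k}J_{Q_k}$.

Apart from the $J$ terms, each nonzero charge has been bounded by $132$ times the length of a final child plus the absolute increment of that child. Different splits have different children, so these contributions sum to at most $132+V$. Now apply (4). ∎

**Theorem 1.** *For a convex modulus and an admissible $f$, the method satisfies*
$$R_T\le\sum_{k=1}^NE_f(Q_k)+6V+134\ \le\ V^+N+6V+134.$$
*In particular, $R_T\le N+140$ on $\mathcal F(d)$.*

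*Proof.* By Lemma 3, only the levels $0,\dots,N$ occur. By Lemma 4, $P_k\le E_f(Q_{k+1})\le V$ and $P_k'\le V$. In Lemma 5, the term $P_N$ and all terms with a factor $2^{-k}$ thus contribute at most $5V$. The last claim uses Lemma 1. ∎

### B. Lower Bound

The next lemma shows that a low-regret algorithm must overshoot a cliff repeatedly, because a deeper minimum might be hidden just before it. We allow several cliffs at once.

Fix disjoint intervals $S_1,\dots,S_n$ of equal length, called *sites*. A *configuration* is a tuple $\mathbf I=(I^1,\dots,I^n)$ of intervals $I^i=[a^i,b^i]\subseteq S_i$.

**Definition 5.** A class *has cliffs of height $r$ down to width $\lambda$* on these sites if, for every configuration with all $|I^i|\ge\lambda$, it contains functions $f_{\mathbf I}$ and $g_{\mathbf I,1},\dots,g_{\mathbf I,n}$ with the following properties.

1. Replacing one interval $[a,b]$ of $\mathbf I$ by $[a',b']$ changes $f_{\mathbf I}$ only on $(\min(a,a'),\max(b,b'))$.
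2. Outside $(a^i,b^i)$, we have $g_{\mathbf I,i}=f_{\mathbf I}\ge\min g_{\mathbf I,i}+\omega(|I^i|/3)$.
3. On $S_i\cap[b^i,1]$, we have $f_{\mathbf I}\ge\min f_{\mathbf I}+r$.

**Lemma 6.** *Let $B\ge1$ and $u_0=|S_1|/6$, and define*
$$t_k=\lceil B^2/\omega(u_k)\rceil,\qquad M_k=\lceil B^2t_k/n\rceil,\qquad u_{k+1}=u_k/(2M_k).$$
*Then*
$$u_{k+1}\ge n\,u_k\,\omega(u_k)/(8B^4).\tag{5}$$
*Suppose that $j\le B$, that $t_k\le T$ for $k<j$, and that a class has cliffs of height $r$ down to width $6u_j$. Then $R_T^*\ge\min(B,\,nr(j-3))$.*

*Proof.* Since $n\omega(u_k)\le nu_0\le1$, both ceilings are applied to numbers at least $1$. Each costs at most a factor $2$, which proves (5).

Consider an algorithm with expected regret at most $B$ on the whole class. Independently in each site, construct intervals $S_i=I_0\supset\dots\supset I_j$ as follows. Divide the left half of $I_k=[a_k,b_k]$ into $M_k$ equal intervals, and choose $I_{k+1}$ uniformly among them. Then $|I_k|=6u_k$. Let $\mathbf I$ consist of the last intervals, and put $f=f_{\mathbf I}$.

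Fix a site $i$ and an index $k<j$. Obtain $\mathbf I'$ by replacing the $i$th interval of $\mathbf I$ with the right half of $I_k$, and put $g=g_{\mathbf I',i}$. The functions $f$ and $g$ agree outside $U=(a_{k+1},b_k)$. Given $I_k$ and the other sites, $g$ is independent of the choice of $I_{k+1}$. Run the algorithm on $f$ and on $g$ with the same random seed, and consider three events.

- (a) In its first $t_k$ rounds, the run on $g$ misses the interior of the right half of $I_k$. It then incurs regret at least $t_k\omega(u_k)\ge B^2$, so this has probability at most $1/B$.
- (b) One of the first $\lfloor Bt_k/n\rfloor$ queries that the run on $g$ makes in $S_i$ is interior to $I_{k+1}$. By independence, this has probability at most $Bt_k/(nM_k)\le1/B$.
- (c) In its first $t_k$ rounds, the run on $f$ makes more than $Bt_k/n$ queries in $S_i$. This occurs for at most $n/B$ sites.

Suppose none of them occurs. The two runs coincide up to and including their first query in $U$. Since (a) fails, this query occurs by round $t_k$. Since (b) and (c) fail, it is not interior to $I_{k+1}$. It therefore lies in $[b_{k+1},b_k)$, where $f$ has regret at least $r$.

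These intervals are disjoint over all $i$ and $k$. The expected regret on the random function $f$ is thus at least $rjn(1-3/B)\ge nr(j-3)$. ∎

We now construct cliffs that satisfy Definition 1 at every extremum.

**Lemma 7.** *Let $d$ be convex, $0<\eta<1$ and $r=\omega(1-\eta)-\eta>0$. Put $H(x)=r+\frac\eta2(1-\omega(1-x))$. For every $I=[a,b]\subseteq[0,\eta]$ with $d(|I|/3)\ge1$, there is $f_I\in\mathcal F(d)$ with*
$$f_I=0\text{ on }[0,a],\qquad f_I=H\text{ on }[b,1],\qquad \min f_I=-\omega(|I|/3).$$

*Proof.* Let $w=|I|/3$, $\rho=\omega(w)$ and $z=a+2w$. On $[0,1]$, let $v=d$ if $d$ is finite, and $v(u)=u/w$ otherwise. Then $v$ is continuous and strictly increasing, with $v\le d$ and $v(w)\ge1$. On $I$, set
$$f_I(x)=\begin{cases}-\frac\rho2\,v(x-a)/v(w),&a\le x\le a+w,\\ -\rho+\frac12\omega(z-x),&a+w\le x\le z,\\ -\rho+(H(b)+\rho)\,v(x-z)/v(w),&z\le x\le b.\end{cases}$$
The function is continuous, strictly decreasing on $[a,z]$ and strictly increasing on $[z,1]$. Its oscillation is $r+\eta/2+\rho\le\omega(1-\eta)\le1$. Its local extrema are $1$, $z$ and the points of $[0,a]$.

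At $1$, the difference $f_I(1)-f_I(x)$ equals $\frac\eta2\omega(1-x)$ for $x\ge b$. It is at most $\omega(1-\eta)\le\omega(1-x)$ for $x\le b$.

At $z$, the condition follows from the formula when $|x-z|\le w$. Farther left, the difference is at most $\rho=\omega(w)$. Farther right, it is at most $1\le d(w)$.

At a point of $[0,a]$, it suffices that $|f_I(x)|\le d(x-a)$ for $x\ge a$. This follows from the formula for $x\le a+w$, and from $|f_I|\le1\le d(w)$ afterwards. ∎

**Theorem 2.** *Let $d$ be a convex modulus of depth $N\ge1$, and let $m=\lceil\log\log(48N^5)\rceil$. On $\mathcal F(d)$,*
$$\Big(\omega\big(1-\tfrac1N\big)-\tfrac1N\Big)_+\,(N-m-4)\ \le\ R_T^*\ \le\ N+140.$$
*Hence, for every fixed left half $\omega$, we have $R_T^*=(1+o(1))N$ as $N\to\infty$, uniformly over the horizon and the right half.*

*Proof.* The upper bound is Theorem 1. For the lower bound, put $\eta=1/N$ and $r=\omega(1-\eta)-\eta$. We may assume $r>0$ and $N>m+4$. We apply Lemma 6 with the single site $[0,\eta]$, $B=N$ and $j=N-m-1$.

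Let $A=8N^4$. Since $\delta_m\le2^{-2^m}$, we have $u_0=1/(6N)\ge A\delta_m$. If $u_k\ge A\delta_{m+k}$, then (1) gives $\omega(u_k)\ge A\,\omega(\delta_{m+k})$, and (5) gives $u_{k+1}\ge A\delta_{m+k+1}$. So these inequalities hold for all $k$.

For $k\le j$ we have $m+k<N$. By Definition 2, $\omega(u_k)\ge A/T$ and $d(u_k)>1$. The first inequality gives $t_k\le T$. By the second, Lemma 7 supplies cliffs of height $r$ down to width $6u_j$, with $g_{I,1}=f_I$. Lemma 6 concludes the proof. ∎

## V. Results for Various Function Classes

### A. Symmetric Moduli

**Corollary 1.** *If $d$ is convex and even, the method queries only endpoints and midpoints of gaps, uses the score $\max(f(a),f(b))-d(h)$, and has $R_T\le6.5$ on $\mathcal F(d)$.*

*Proof.* By (3), a split gap has $f(a),f(b)\le h$, so it is flat. By induction, all gap lengths are powers of two and $s=h/2$. If the right child is final, then $\chi\le f(a)+f(b)+|\Delta_r|\le4(b-x)+|\Delta_r|$. If only the left child is final, then $\chi\le2s$. Now (4) and Lemma 1 give $R_T\le\frac32+4+1$. ∎

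The original method uses the score $\min(f(a),f(b))-d(h/2)$ and never repeats a query. Its regret on the same class is unbounded.

**Proposition 1.** *Let $d(u)=|u|^p$ with $p\ge1$, and let $T=2^{n+1}+1$ with $n\ge1$. On some $f\in\mathcal F(d)$, the method of [1] has $R_T\ge4^{-p}n/2$.*

*Proof.* Let $\phi(x)=x^p$ on $[0,\frac12]$ and $\phi(x)=2^{1-p}-(1-x)^p$ on $[\frac12,1]$. Then $\phi(x)\le x^p$ and $\phi(1)-\phi(x)\le(1-x)^p$. Choose $0<\epsilon<d(2^{-n-1})-d(2^{-n-2})$ and put
$$f(x)=\epsilon\phi(x)+\tfrac12\,4^{-p}\min\big(1,\,2^{n+1}(x-\tfrac12)_+\big).$$
This function is strictly increasing, so its only extrema are $0$ and $1$. At both points, each summand satisfies the required inequality with $d/2$. Hence $f\in\mathcal F(d)$.

While $[\frac12,\frac12+2^{-k}]$ is a gap, for $1\le k\le n$, its score is below $-d(2^{-n-2})$. No gap of length at most $2^{-n-1}$ has such a score. Until $\frac12+2^{-n-1}$ is queried, all queries are therefore distinct multiples of $2^{-n-1}$, of which there are $T$. So the $n$ points $\frac12+2^{-k-1}$ are queried by round $T$, and each costs at least $4^{-p}/2$. ∎

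**Remark 2.** For $p>1$, this contradicts [1, Theorem 3]. The proof of [1, Lemma 2] needs control of $f$ between its extrema, which the class does not provide. The example has no uniform Lipschitz constant, so it does not contradict the results of [1] for Lipschitz continuous or smooth functions.

### B. Asymmetric Polynomial Moduli

**Corollary 2.** *Fix $p,q\ge1$. Let $d(u)=|u|^p$ for $u\le0$ and $d(u)=\kappa u^q$ for $u>0$, where $\kappa=\infty$ is allowed. As $\min(T,\kappa)\to\infty$,*
$$R_T^*=N+O(\log\log N),\qquad N=\frac{\log\log\min(T,\kappa)}{\log(p+1)}+O(1).$$

*Proof.* Here $\delta_k=2^{-(p+1)^k}$. So $N$ is the first $k$ with $p(p+1)^k\ge\log T$ or $q(p+1)^k\ge\log\kappa$. Apply Theorem 2, using $\omega(1-1/N)\ge1-p/N$. ∎

Flatter moduli give slower growth. For $\omega(u)=e^{2-2/u}$ and an infinite right half, $1/\delta_k$ grows as a tower of exponentials. Theorem 2 then gives $R_T^*=(1+o(1))\log^*T$, where $\log^*$ is the iterated logarithm.

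### C. One-Sided Lipschitz Functions and Pricing

Let $d_\infty$ be the modulus with $\omega(u)=u$ and an infinite right half. Its depth is $\lceil\log\log T\rceil$. For this $\omega$, Lemma 6 takes a simple form.

**Lemma 8.** *Let $\omega(u)=u$, and fix $\alpha\in(0,\frac12]$. Take $n\le\sqrt T$ sites of total length at least $1/\log\log T$. If a class has cliffs of height $r\le2/n$ down to width $T^{-\alpha}/n$, then $R_T^*\ge(1-o(1))\,nr\log\log T$.*

*Proof.* Put $B=3\log\log T$ and $v_k=nu_k/(8B^4)$. Then $v_0\ge1/(16B^5)$, and (5) gives $v_{k+1}\ge v_k^2$. Take
$$j=\Big\lfloor\log\frac{\alpha\log T}{\log(16B^5)}\Big\rfloor=(1-o(1))\log\log T.$$
For $k\le j$ we have $v_k\ge T^{-\alpha}$. Hence $u_k\ge T^{-\alpha}/n$ and $u_k\ge B^2/T$, so Lemma 6 applies. ∎

**Theorem 3.**

1. *Consider the functions $f:[0,1]\to[0,1]$ that attain their minimum and satisfy $f(x)-f(y)\le y-x$ for $x<y$. Their minimax regret is $(2+o(1))\log\log T$.*
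2. *Consider $f(x)=-xD(x)$, where the demand $D:[0,1]\to[0,1]$ is nonincreasing and left-continuous. The method has $R_T\le\big(\int_0^1D\big)\log\log T+147$. The minimax regret over all such demands is $(1+o(1))\log\log T$.*

*Proof.* We run the method with $d_\infty$. For the lower bounds, let $\eta=1/\log\log T$.

1\) The negative variation is at most $1$ and $f(1)-f(0)\le1$. Hence $V^+\le2$ and $V\le3$, and Theorem 1 gives the upper bound.

For the lower bound, use the sites $[0,\eta]$ and $[1-\eta,1]$, and put $r=1-2\eta$. Let $f_{\mathbf I}-\eta$ equal $0$ on $[0,b^1)\cup[1-\eta,b^2)$, equal $r$ on $[b^1,\eta]\cup[b^2,1]$, and equal $1-\eta-x$ on $[\eta,1-\eta]$. Obtain $g_{\mathbf I,i}$ by subtracting the tent $(\min(x-a^i,b^i-x))_+$. These functions belong to the class and satisfy Definition 5 for every width. Apply Lemma 8 with $n=2$.

2\) The function $f$ is lower semicontinuous, so it attains its minimum. For $x<y$, we have $f(x)-f(y)\le(y-x)D(y)$. Hence its negative variation is at most $\int_0^1D$. Since $f(1)\le f(0)$, the same bound holds for $V^+$. Thus $f$ is admissible with $V\le2$, and Theorem 1 gives the upper bound.

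For the lower bound, use the single site $[1-\eta,1]$. Let $f_I=g_{I,1}$ correspond to $D(x)=\mathbf 1\{x\le(a+b)/2\}$. Definition 5 holds with $r=1-\eta$, and Lemma 8 applies. ∎

Individual functions can be much easier than the worst case.

**Corollary 3.** *If $f$ is absolutely continuous and admissible for $d_\infty$, the method has $R_T=o(\log\log T)$. Moreover,*
$$\sup_TR_T\le\int_0^1f'_+\log\log(2+f'_+)\,dx+6V+134.$$

*Proof.* We have $E_f(Q)\le\int_0^1(f'-Q)_+$, which tends to $0$ as $Q\to\infty$. Since $Q_k\ge2^{2^k}$, we also have $\sum_{k\ge1}(y-Q_k)_+\le y\log\log(2+y)$ for $y\ge0$. Both claims follow from Theorem 1. ∎

### D. Hölder Extension

Unbounded regret does not require an infinite modulus once the right half may be concave.

**Theorem 4.** *Fix $p\ge1$ and $0<q<1$. Let $d(u)=|u|^p$ for $u\le0$ and $d(u)=u^q$ for $u>0$. On $\mathcal F(d)$, we have $R_T^*=O(1)$ if $p>1$, and $R_T^*=\Theta(\log\log T)$ if $p=1$.*

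*Proof.* Let $p>1$. By (3), a split gap of level $k$ satisfies $Q_kh<\Delta\le h^q$. Hence $h^q\le\epsilon_k$, where $\epsilon_k=Q_k^{-q/(1-q)}$. Both endpoint values are at most $h^q$, and an interior maximum is at most $f(a)+\omega(h)\le2h^q$. So $f\le2\epsilon_k$ on the gap.

The quantities $J_Q$ of such a split are therefore unchanged if $f$ is replaced by $\min(f,2\epsilon_k)$. Applying Lemmas 4 and 1 to this truncation, with the same sequence of splits, gives $P_k,P_k'\le(2\epsilon_k)^{1-1/p}$. These bounds are summable in $k$, so Lemma 5 gives bounded regret.

Let $p=1$. The upper bound follows from $\mathcal F(d)\subseteq\mathcal F(d_\infty)$. For the lower bound, put $\alpha=(1-q)/4$ and divide $[0,1]$ into $n=\lfloor\sqrt T\rfloor$ cells of length $\ell=1/n$. In the local coordinate of each cell, take the site $[0,\ell/4]$ and put
$$H(x)=\tfrac14\min(\ell/4+x/2,\ \ell-x).$$
Given $[a,b]$ in the site with $b-a=3w\ge\ell T^{-\alpha}$, let $f_{\mathbf I}$ vanish on $[0,a+2w]$, equal $H$ on $[b,\ell]$, and be linear on the cliff $[a+2w,b]$. Obtain $g_{\mathbf I,i}$ by subtracting a tent of height $w$ on $[a,a+2w]$ in cell $i$. The three properties of Definition 5 hold with $r=\ell/16$.

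It remains to check membership in $\mathcal F(d)$. All these functions have oscillation at most $\ell/4$ and are $1$-Lipschitz between the cliffs. Every cliff on the left of an extremum is at distance at least $\ell/4$ from it. This proves the left condition. The functions are also $T^\alpha$-Lipschitz, so for $T\ge16$ an increment over distance $u$ is at most
$$\min(\ell,T^\alpha u)\le\ell^{1-q}T^{\alpha q}u^q\le u^q.$$
This proves the right condition. Lemma 8 applies with $nr=1/16$. ∎

### E. Predetermined Splitting

Our method samples from the same set as binary sampling, but the observed values decide where a gap is split. We show that this dependence is necessary.

A *fixed-tree algorithm* is a deterministic algorithm that assigns an interior split point to each interval in advance, possibly depending on $T$. It queries $0$ and $1$. In each later round, it repeats a query or splits a gap of its choice at the assigned point.

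**Theorem 5.** *On $\mathcal F(d_\infty)$, where $R_T^*=(1+o(1))\log\log T$, the optimal worst-case regret of fixed-tree algorithms is $\Theta(\log T/\log\log T)$. If all split points are midpoints, it is $\Theta(\log T)$.*

*Proof.* *Upper bounds.* Use the framework and score of Section III with $s=h/M$, where $M\ge2$. A charge is at most $4(b-x)+(\Delta_l)_+$ if the right child is final, and at most $Ms$ if only the left child is final.

Group the left children by the number of left turns on their path from the root. Each group has disjoint interiors, so its increments $(\Delta_l)_+$ sum to at most $V^+\le1$. A left turn divides the length by $M$, so by (3) there are at most $1+2\log T/\log M$ groups. From (4),
$$R_T\le M+7+2\log T/\log M.$$
Take $M=1+\lceil\sqrt{\log T}\,\rceil$ or $M=2$.

*Lower bounds.* Let $B$ be the worst-case regret of a fixed-tree algorithm. The function $f(x)=x$ shows that $B\ge1$.

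Let $I\subseteq[0,\frac14]$ be a node of its tree, and let $\nu(I)$ count the distinct right endpoints of $I$ and its ancestors. Run the algorithm on the function $f_I$ of Lemma 7, with $\eta=\frac14$ and $r=\frac12$. Either it never queries the interior of $I$, or it first queries all these endpoints. Hence
$$B\ge\min\big(T|I|/3,\ \nu(I)/2\big).\tag{6}$$
For midpoints, take $I=[0,2^{-n}]$ with $n=\lfloor\frac12\log T\rfloor$. Then (6) gives $B=\Omega(\log T)$.

For a general tree, consider the run on $f\equiv0$. After $t$ rounds, where $2\le t\le T$, every gap has length $h\le2B/t$. Indeed, subtracting a tent of height $h/2$ in that gap gives a $1$-Lipschitz function on which those rounds cost $th/2$.

Let $M=\lceil64B\rceil$ and $n=\lfloor\log T/(2\log M)\rfloor$. We may assume that $B\le\log T$ and $T$ is large, so that $n=\Omega(\log T/\log\log T)$. Draw $\theta$ uniformly from $[0,\frac18]$. For $1\le j\le n$, let $I_j$ be the gap containing $\theta$ after $M^j$ rounds, and let $b_j$ be its right endpoint. These gaps are nested and lie in $[0,\frac14]$.

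If $b_{j+1}=b_j$, then $\theta$ lies within $2B/M^{j+1}$ to the left of one of at most $M^j$ points. This has probability at most $16B/M\le\frac14$. By Markov's inequality, $\nu(I_n)\ge n/2$ with probability at least $\frac12$. Since there are fewer than $M^n$ gaps after $M^n$ rounds, the probability that $|I_n|<1/(32M^n)$ is at most $\frac14$.

Some $\theta$ therefore has both $\nu(I_n)\ge n/2$ and $|I_n|\ge1/(32\sqrt T)$. By (6), $B\ge\min(\sqrt T/96,\,n/4)$, which concludes the proof. ∎
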